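# Exact learning curves of wide quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of a wide random quantum neural network was predicted to decay exponentially, at a rate set by its tangent kernel at initialization. The kernel is now known to change during training, and rigorous descriptions of this change need far more parameters $L$ than the Hilbert space dimension $D$. We determine the learning curve with no relation imposed between $L$ and $D$. As both grow, the error and the kernel after any fixed number of gradient steps follow an explicit deterministic system of differential equations in the circuit depth. The learning rate need not be small, and the random layers may be approximate unitary designs, so circuits of polynomial size are included. For a range of targets the description holds uniformly in time, and we compute the leading corrections to the predicted decay rate.

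---

Much of the theory of deep learning rests on limits in which training becomes deterministic. The best known is the tangent kernel limit, where the error obeys a linear equation [1]. The quantum neural tangent kernel (QNTK) carries this idea over to parameterized quantum circuits [2].

Liu, Najafi, Sharma, Tacchino, Jiang and Mezzacapo [3] computed the mean and variance of the QNTK of a random circuit at initialization. Treating the kernel as frozen, they obtained an exponential law for the training error. Later work showed that the kernel moves, and identified the dynamics when the number of parameters is very large compared with the dimension [4, 5]. To our knowledge, the learning curve has remained unknown in the two regimes that Ref. [3] singles out: $L$ proportional to $D$, and $L$ polynomial in the number of qubits.

Here we prove a single law that covers every ratio $L/D$. After recalling the model, we state the limiting equations and compare them with earlier work. We then use them to correct the exponential law, simplify them for polynomial-size circuits, and extend them to supervised learning. All proofs are in the Supplemental Material.

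*Quantum neural tangent kernel.—* Consider the ansatz

$$U(\theta)=W_Le^{i\theta_LX_L}\cdots W_1e^{i\theta_1X_1}W_0 \tag{1}$$

on $\mathbb C^D$. The $X_\ell$ are traceless Hermitian operators with $X_\ell^2=I$, such as Pauli strings. The $W_\ell$ are independent Haar unitaries and are not trained. For an input $\Psi_0$, an observable $O$ and a target $O_0$, the residual error, the update and the QNTK are

$$\varepsilon=\langle\Psi_0|U^\dagger OU|\Psi_0\rangle-O_0,\qquad \theta(t+1)=\theta(t)-\eta\,\varepsilon\nabla\varepsilon,\qquad K=\|\nabla\varepsilon\|^2 .$$

The initial angles are arbitrary but independent of the $W_\ell$.

We normalize $\operatorname{Tr}O=0$ and $\operatorname{Tr}O^2=D$. We assume that $\|O\|$ stays bounded and that the eigenvalue distribution of $O$ tends to a law $\nu$, with moments $\nu_k$. Put

$$\alpha=L/D,\qquad \xi=\min(1,\sqrt\alpha),\qquad \gamma=2\eta L\operatorname{Tr}(O^2)/D^2=2\eta\alpha .$$

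The number $\xi$ is the scale on which training changes the output. The prediction of Ref. [3] is

$$\varepsilon(t)\approx(1-\gamma)^t\varepsilon(0). \tag{2}$$

Our $\gamma$ keeps the factor 2 that appears in the exact kernel average of that paper.

*Closed equations for the dynamics.—* The gradient at step $t$ is computed from two sweeps. A forward sweep, labeled $t$, carries the input through the circuit. A backward sweep, labeled $\bar t$, carries $O$ times the output back. Indices $j,k,l$ run over sweeps in the order $0<\bar0<1<\bar1<\cdots$, and $u\in[0,1]$ is the relative depth.

There are three real unknowns:

- A symmetric matrix $Q^\lambda_{jk}(u)$ gives the overlaps of the sweeps at the eigenvalue $\lambda$ of $O$.
- A lower triangular matrix $S^\lambda_{jk}(u)$ gives the response of one sweep to another.
- A strictly lower triangular matrix $R_{ts}(u)$ gives the response of the angles at step $t$ to step $s$.

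Write $Q=\int Q^\lambda d\nu$ and $S=\int S^\lambda d\nu$. Ignoring bars on the indices of $R$ and $C$, define

$$\begin{gathered}
N_{ts}=2(Q_{ts}Q_{\bar t\bar s}-Q_{t\bar s}Q_{\bar ts}),\qquad C=\alpha RNR^{T},\qquad \Sigma_{jk}=C_{jk}Q_{jk},\\
M_{js}=-S_{js}C_{js}-\alpha R_{js}Q_{j\bar s},\qquad M_{j\bar s}=-S_{j\bar s}C_{js}+\alpha R_{js}Q_{js}.
\end{gathered}\tag{3}$$

The evolution in depth is

$$\partial_uS^\lambda=MS^\lambda-S^\lambda M,\qquad \partial_uQ^\lambda=MQ^\lambda+Q^\lambda M^T+S^\lambda\Sigma+\Sigma(S^\lambda)^T. \tag{4}$$

The entries on and below the diagonal have the boundary values

$$\begin{aligned}
u=0:&\quad S^\lambda_{tk}=\tfrac12\delta_{tk},\qquad Q^\lambda_{tk}=Q^\lambda_{0k},\qquad Q^\lambda_{00}=1,\\
u=1:&\quad (S^\lambda+\tfrac12I)_{\bar tk}=\lambda(S^\lambda+\tfrac12I)_{tk},\qquad Q^\lambda_{\bar tk}=\lambda Q^\lambda_{tk}.
\end{aligned}\tag{5}$$

The evolution in training time is

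$$\begin{gathered}
J_{ts}=\delta_{ts}+2\sum_k(S_{\bar tk}Q_{tk}-S_{tk}Q_{\bar tk})R_{ks},\qquad R_{t+1,s}=R_{ts}-\eta\,\varepsilon_tJ_{ts},\\
\varepsilon_t=Q_{t\bar t}(1)-O_0,\qquad K_t=\alpha\int_0^1(JNJ^T)_{tt}\,du .
\end{gathered}\tag{6}$$

No fixed-point iteration is needed. Once the earlier rows are known, each new row of $(S^\lambda,Q^\lambda)$ solves a linear initial value problem, so the system has exactly one solution. We write $o_P(a)$ for a quantity whose ratio to $a$ tends to zero in probability.

**Theorem 1.** *Let $L,D\to\infty$ at arbitrary relative rates, with $\gamma(1+|O_0|/\xi)$ bounded. For every fixed $t$,*

$$\varepsilon(t)=\varepsilon_t+o_P(\xi),\qquad K(t)=K_t+o_P(\alpha), \tag{7}$$

*where $\varepsilon_t$ and $K_t$ solve Eqs. (3)–(6) at $\alpha=L/D$. The same holds if the $W_\ell$ are independent approximate unitary $2L$-designs with diamond-norm error at most $D^{-L^2}$.*

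Since $K_0=2\alpha$, both errors are negligible on their natural scales, even when $\alpha$ is exponentially small. The theorem allows unreachable targets, and learning rates for which Eq. (2) is unstable.

The closest rigorous results are due to You and coauthors. Reference [4] proves convergence of variational eigensolvers by comparison with Riemannian gradient flow, using a number of parameters polynomial in $D$ and a spectral ratio. Reference [5] derives the evolving kernel for the square loss as $L\to\infty$ at fixed $D$. Both treat gradient flow, and their limiting dynamics has no dependence on $L/D$. Zhang et al. [6] describe late times, assuming that the ratio of the second-order kernel to the QNTK is constant. The lazy training theorems of Ref. [7] require limited light cones, which Eq. (1) does not have. Anschuetz [8] studies the statistics of the landscape at a fixed overparameterization ratio, but not the trajectory.

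Equations (3)–(6) form a dynamical mean-field theory, in the tradition of spin glasses [9]. Their nearest classical relatives describe residual networks of large depth and dimension [10]. There each layer has many parameters, whereas here it has a single angle. Our proof uses Gaussian conditioning [11], a variant of the Fock space of free probability [12], and an operator version of Bonami's inequality [13].

*Validity of the exponential law.—* The first step can be integrated in closed form:

$$\varepsilon_1+O_0=e^{-\gamma^2O_0^2/2\alpha}\left[\sin(\gamma O_0)+\nu_3\sin^2(\gamma O_0/2)\right]. \tag{8}$$

Equation (2) predicts $\gamma O_0$. The bracket describes a rotation of the state. The prefactor is the weight that is not scattered into random directions, and it tends to one if $L\to\infty$ is taken first. We can also control the whole trajectory.

**Theorem 2.** *In the setting of Theorem 1, fix $\gamma\in(0,2)$. There is $c_\gamma>0$ such that, if $|O_0|\le c_\gamma\xi$, then Eq. (7) holds uniformly over all $t\ge0$. With probability tending to one, $\varepsilon(t+1)=(1-\gamma(t))\varepsilon(t)$ with $\sup_t|1-\gamma(t)|<1$. The limit of $\gamma(t)$ is $\eta K_\infty+o_P(1)$, where $K_\infty=\lim_tK_t$ satisfies*

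$$\frac{\eta K_\infty}{\gamma}=1+\nu_3O_0-\left[1+\frac{2}{(2-\gamma)\alpha}-\frac{4-3\gamma}{4(2-\gamma)}(\nu_4-1-\nu_3^2)\right]O_0^2+\mathcal O(|O_0/\xi|^3). \tag{9}$$

*The constants depend only on $\gamma$ and the bound on $\|O\|$.*

The rate of Ref. [3] is therefore the limit $O_0/\xi\to0$ of the true rate. For a Pauli observable, the bracket equals $1+2D/[(2-\gamma)L]$. Its second term is a slowdown caused by the finite number of parameters, and it dominates when $L<D$.

*Circuits of polynomial size.—* Local random circuits on $n$ qubits form $k$-designs with diamond-norm error $\epsilon$ after $\operatorname{poly}(n,k,\log(1/\epsilon))$ gates [14]. For $L=\operatorname{poly}(n)$, Theorems 1 and 2 thus apply to efficiently implementable networks. In this regime the depth variable and the spectrum drop out.

**Corollary 3.** *In Theorem 1, let $L=o(D)$, and fix $\gamma$ and $y=O_0/\sqrt\alpha$. Then $\varepsilon(t)/\sqrt\alpha\to E_t-y$ in probability, where $\hat R$ is strictly lower triangular and*

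$$\begin{gathered}
C=2\hat R\Phi\hat R^T,\qquad \Phi_{ts}=e^{2C_{ts}-C_{tt}-C_{ss}},\qquad E_t=2\sum_s\hat R_{ts}\Phi_{ts},\\
\hat R_{t+1,s}=\hat R_{ts}+\frac\gamma2(y-E_t)\Big[\delta_{ts}-2E_t\hat R_{ts}+4\sum_{s'}\hat R_{ts'}\Phi_{ts'}\hat R_{s's}\Big].
\end{gathered}\tag{10}$$

After rescaling, all admissible observables share one learning curve. Benning and Döring [15] proved the existence of deterministic learning curves for isotropic Gaussian random functions. Corollary 3 is a counterpart for circuits, whose output is neither Gaussian nor isotropic at finite size.

*Supervised learning.—* Take a fixed number $d$ of orthonormal inputs, each with its own target, and sum their square losses. A training step now consists of $d$ pairs of sweeps. Number these pairs consecutively by $t$, so that pair $t$ uses input and target number $t\bmod d$.

Theorem 1 holds for every residual and for the kernel matrix $\alpha\int JNJ^T du$, with two changes to the equations. At $u=0$ one sets $Q^\lambda_{tk}=\delta_{tk}$ for $t<d$, and $Q^\lambda_{tk}=Q^\lambda_{t-d,k}$ afterwards. The $d$ pairs of a step share one row of $R$, and the next row is obtained by subtracting $\eta\sum_t\varepsilon_tJ_{t\cdot}$, summed over those pairs.

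*Discussion.—* We have replaced the frozen kernel approximation by an asymptotically exact law. It depends on the circuit only through $L/D$, and on the observable only through its spectrum.

Outside the range of Theorem 2, our result covers a fixed number of steps, and we give no rate of convergence in $L$ and $D$. The norm bound on $O$ excludes normalized low-rank projectors and extensive Hamiltonians. We also assume exact gradients, so the measurement cost of barren plateaus remains. Finally, our designs have order $2L$, while the moments at initialization in Ref. [3] need only constant order. We do not know the smallest order that determines the trajectory.

---

# Supplemental Material

Section A approximates the circuit by finitely many blocks. Section B finds the limit of any finite computation with these blocks, and Section C derives Eqs. (3)–(6) at a fixed ratio $L/D$. Section D completes the proof of Theorem 1. Sections E to G prove the remaining statements.

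We write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Constants may depend on the bound on $\|O\|$.

## A. Uniform bounds on the circuit

Put $x=\theta-\theta(0)$ and absorb the initial rotations into the $W_\ell$. The unitaries $V_\ell=W_L\cdots W_\ell$ are independent and Haar distributed. The output state is

$$\psi(x)=e^{ix_LH_L}\cdots e^{ix_1H_1}\psi,\qquad H_\ell=V_\ell X_\ell V_\ell^\dagger,\qquad \psi=V_0\Psi_0 .$$

The $H_\ell$ are identically distributed. The output extends to the entire function $f(z)=\langle\psi(\bar z),O\psi(z)\rangle$ on $\mathbb C^L$. Write $H(z)=\sum_\ell z_\ell H_\ell$.

We use two standard facts. First, a real function of a Haar unitary that is 1-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by $\tau$ with probability at most $2e^{-cD\tau^2}$ [16]. Hence, if $A$ is traceless and $V$ is Haar, the real or imaginary part $Z$ of $\langle a,VAV^\dagger b\rangle$ satisfies

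$$\mathbb Ee^{\tau Z}\le\exp\big(c\tau^2\|A\|^2\|a\|^2\|b\|^2/D\big). \tag{A1}$$

Second, let $g$ be a random entire function on $\mathbb C^n$, and let $\mathcal B$ be the unit ball of a complex norm. For $z\in\mathcal B$, subharmonicity bounds $\|g(z)\|^{2n}$ by its average over $z+\mathcal B$. This is at most $4^n$ times its average over $2\mathcal B$. Therefore

$$\Big\|\sup_{\mathcal B}\|g\|\Big\|_{2n}\le2\sup_{z\in2\mathcal B}\|g(z)\|_{2n}. \tag{A2}$$

**Lemma 1.** *For $I\subseteq\{1,\dots,L\}$, let $H_I$ be the product of the $H_\ell$, $\ell\in I$, with larger indices to the left. For $p\ge2$, scalars $c_I$ and a unit vector $v$,*

$$\Big\|\sum_Ic_IH_Iv\Big\|_p^2\le\sum_I\kappa^{|I|}|c_I|^2,\qquad \kappa=1+cp/D .$$

*Proof.* For fixed vectors $a,b$ we have $\|a+H_Lb\|^2=m+Z$, where $m=\|a\|^2+\|b\|^2$ and $Z=2\operatorname{Re}\langle a,H_Lb\rangle\le m$. Use $m+Z\le me^{Z/m}$, Eq. (A1), and $\min(2,e^\tau)\le1+2\tau$ for $\tau\ge0$. This gives

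$$\|a+H_Lb\|_p^2\le m\min\big(2,e^{c'p\|b\|^2/(Dm)}\big)\le\|a\|^2+\kappa\|b\|^2 .$$

Write the sum as $a+H_Lb$, with $a,b$ independent of $H_L$. Conditioning and the triangle inequality in $L^{p/2}$ give $\|a+H_Lb\|_p^2\le\|a\|_p^2+\kappa\|b\|_p^2$. Induct on $L$. ∎

Since $e^{izH_\ell}=\cos z+iH_\ell\sin z$, the lemma gives

$$\|\psi(z)\|_p^2\le\prod_\ell\big(|\cos z_\ell|^2+\kappa|\sin z_\ell|^2\big)\le e^{2\kappa\|z\|^2}.$$

The law of the pair $(\psi(\bar z),\psi(z))$ is invariant under a common unitary. So Eq. (A1) and the trivial bound yield

$$\|f(z)\|_{2L}\le c\,\xi\,\|\psi(\bar z)\|_{4L}\|\psi(z)\|_{4L}\le c\,\xi\,e^{c(1+\alpha)\|z\|^2}.$$

Set $\rho=\xi/\sqrt\alpha$ and $\phi(z)=f(\rho z)/\xi$. As $(1+\alpha)\rho^2\le2$, Eq. (A2) gives, for all $L$, $D$ and $\Lambda$,

$$\Big\|\sup_{\|z\|\le\Lambda}|\phi(z)|\Big\|_{2L}\le c_\Lambda . \tag{A3}$$

Cauchy's estimates extend this to the operator norm of each derivative of $\phi$. Applying Lemma 1 and Eq. (A2) to $(z,v)\mapsto H(z)v$ also gives

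$$\mathbb E\sup_{\|z\|,\|v\|\le1}\|H(z)v\|\le c\sqrt{1+\alpha}. \tag{A4}$$

Now split the layers into $B$ consecutive blocks whose sizes differ by at most one. Let $z_r$ be the part of $z$ in block $r$. Define

$$T_r=1+iH(z_r)-\tfrac12z_r\cdot z_r,\qquad \psi_B(z)=T_B\cdots T_1\psi,\qquad f_B(z)=\langle\psi_B(\bar z),O\psi_B(z)\rangle,$$

and the norm $|z|_4=(\sum_r\|z_r\|^4)^{1/4}$.

**Lemma 2.** *Let $\alpha$ be bounded and $0<\epsilon\le\Lambda$. With a constant independent of $B$,*

$$\mathbb E\sup_{\|z\|\le\Lambda,\ |z|_4\le\epsilon}\big(|f-f_B|+\|\nabla f-\nabla f_B\|\big)\le c_\Lambda\epsilon .$$

*Proof.* Give coefficient arrays the inner product $\sum_I\kappa^{|I|}\bar c_Ic'_I$, with $p=4L$. The arrays of $\psi(z)$ and $\psi_B(z)$ are tensor products $\otimes_rA_r$ and $\otimes_rA'_r$ over the blocks.

For bounded $z$, the parts of $A'_r$ with $|I|=0$, $|I|=1$ and $|I|\ge2$ have norms $1+\mathcal O(\|z_r\|^2)$, $\mathcal O(\|z_r\|)$ and $0$. Expanding the sines and cosines, the corresponding parts of $A_r-A_r'$ have norms $\mathcal O(\|z_r\|^4)$, $\mathcal O(\|z_r\|^3)$ and $\mathcal O(\|z_r\|^2)$. Thus $\langle A_r,A_r\rangle$, $\langle A'_r,A_r\rangle$ and $\langle A'_r,A'_r\rangle$ all equal $1+\mathcal O(\|z_r\|^2)$, and they differ by $\mathcal O(\|z_r\|^4)$. Multiplying over $r$ gives

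$$\|\otimes_r A_r-\otimes_r A'_r\|^2=\mathcal O(|z|_4^4).$$

By Lemma 1 and Hölder's inequality, $\|f(z)-f_B(z)\|_{2L}=\mathcal O(|z|_4^2)$. Apply Eq. (A2) to the set $\{\|z\|\le2\Lambda,\ |z|_4\le2\epsilon\}$. The expected supremum of $|f-f_B|$ there is $\mathcal O(\epsilon^2)$. This set contains the Euclidean $\epsilon$-ball around each point in the statement, so Cauchy's estimate bounds the gradients. ∎

## B. The generators in large dimension

In Sections B and C, $L/D$ tends to a fixed $\alpha\in(0,\infty)$. Fix $B$. We construct a deterministic model of the state space and the parameter space.

Let $\mathcal A_n\subset L^2(\nu)$ be the polynomials of degree at most $n$. Starting from $\mathcal S_0=\mathcal P_0=0$, define

$$\mathcal S_{n+1}=\mathcal A_n\otimes\big(\mathbb C\oplus(\mathcal P_n\otimes_{\mathbb R}\mathcal S_n)\big),\qquad \mathcal P_{n+1}=\operatorname{Herm}(\mathcal S_n)^{\oplus B},$$

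with the Hilbert–Schmidt inner product on Hermitian operators. These finite-dimensional spaces increase with the level $n$. Call their unions $\mathcal S$ and $\mathcal P$. Put $\Omega=1\otimes1$, and let $\lambda$ act by multiplication on the first factor.

For $x=(x_1,\dots,x_B)\in\mathcal P$, let $\mathsf a^\dagger(x)v=1\otimes x\otimes v$. Its adjoint $\mathsf a(x)$ annihilates $\varphi\otimes1$ and maps $\varphi\otimes x'\otimes v$ to $(\int\varphi\,d\nu)\langle x,x'\rangle v$. Each $x_r$ is itself an operator on $\mathcal S$, so we may set

$$\mathbf H(x)=\mathsf a^\dagger(x)+\mathsf a(x)+\sqrt{\alpha/B}\,\sum_rx_r . \tag{B1}$$

For Hermitian $A$ of finite rank, define $\mathbf h(A)\in\mathcal P$ by $\langle x,\mathbf h(A)\rangle=\operatorname{Tr}(\mathbf H(x)A)$. Its counterpart in the circuit is $h(A)=(\operatorname{Tr}H_\ell A)_\ell\in\mathbb R^L$.

**Lemma 3.** *Consider a fixed finite computation that starts from $\psi$. It may apply $O$ and $H(x)$, apply $h$ to Hermitian combinations of outer products, restrict a parameter vector to a block, and form linear combinations with coefficients polynomial in earlier inner products. Its inner products converge in probability to those of the same computation performed with $\Omega,\lambda,\mathbf H,\mathbf h$.*

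*Proof.* The operations are bounded by Eq. (A4). It therefore suffices to construct, for each $n$, random isometries $\iota:\mathcal S_{n+1}\to\mathbb C^D$ and $\iota:\mathcal P_{n+1}\to\mathbb R^L$ that respect the blocks and send $\Omega$ to $\psi$. For arguments of level $n$ they must satisfy

$$O\iota v=\iota\lambda v,\qquad H(\iota x)\iota v=\iota\mathbf H(x)v,\qquad h(\iota A\iota^\dagger)=\iota\mathbf h(A), \tag{B2}$$

up to errors of norm $o_P(1)$.

*Step 1: Gaussian generators.* Suppose first that the $H_\ell$ are independent GUE matrices with entry variance $1/D$. The case $n=0$ is trivial. Assume that $\iota$ is defined on level $n$ and that Eq. (B2) holds on level $n-1$. Assume also that $\iota$ depends only on $\psi$ and on the values of $H(\iota x)\iota v$ and $h(\iota A\iota^\dagger)$ on level $n-1$.

Identify the spaces with their images. Choose orthonormal bases, compatible with the blocks, made of *old* vectors spanning level $n-1$, *new* vectors completing level $n$, and *outer* vectors. The entries $\langle w,H(x)v\rangle$ revealed so far are exactly those in which at least two of $w,x,v$ are old. Each query was a function of earlier answers. Hence the remaining entries are, conditionally, independent GUE entries.

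There are finitely many entries with no outer index. Those with at least two old indices converge to the entries of $\mathbf H$, by induction. The others are $o_P(1)$. They also vanish for $\mathbf H$, because on level $n$ the three terms of Eq. (B1) require $(x,v)$, $(x,w)$ and $(v,w)$, respectively, to be old.

Next take basis vectors $x,v$ of level $n$. If both are old, the outer part of $H(x)v$ is $o_P(1)$, and $\mathbf H(x)v\in\mathcal S_n$. Otherwise the outer part is a fresh Gaussian vector $g_{x,v}$ with coordinate variance $1/D$. In that case the part of $\mathbf H(x)v$ orthogonal to $\mathcal S_n$ is $1\otimes x\otimes v$.

Similarly, let $A$ run over an orthonormal basis of $\operatorname{Herm}(\mathcal S_n)\ominus\operatorname{Herm}(\mathcal S_{n-1})$. Block $r$ of the outer part of $h(A)$ is a fresh real Gaussian vector $g_{r,A}$, whose squared norm tends to $\alpha/B$. The part of $\mathbf h(A)$ orthogonal to $\mathcal P_n$ is $\sqrt{\alpha/B}\,(A,\dots,A)$.

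All these Gaussian vectors involve disjoint entries. Using a fixed orthonormal polynomial basis, and including the Gaussian vectors from earlier levels, assign

$$\varphi\otimes1\mapsto\varphi(O)\psi,\qquad \varphi\otimes x\otimes v\mapsto\varphi(O)g_{x,v},\qquad (A\text{ in block }r)\mapsto\sqrt{B/\alpha}\,g_{r,A}.$$

The outer spaces have bounded codimension. By the law of large numbers, these assignments preserve inner products up to $o_P(1)$. The Gram–Schmidt procedure changes them by $o_P(1)$ and extends $\iota$ isometrically to level $n+1$. The comparisons above give Eq. (B2) on level $n$.

Each $g_{r,A}$ has $\ell^4$ norm $o_P(1)$. Consequently, for fixed $v,w\in\mathcal S$,

$$\sum_\ell|\langle\iota v,H_\ell\iota w\rangle|^4=o_P(1). \tag{B3}$$

*Step 2: Haar-conjugated involutions.* Step 1 sees the generators only through the answers $(H_\ell q_i)_\ell$ to finitely many orthonormal queries $q_1,q_2,\dots$. Each query is determined by $\psi$ and the earlier answers. From the true $H_\ell$ and auxiliary randomness, we generate answers $\tilde H_\ell q_i$ that have exactly the GUE law. We do so in such a way that each $D\times L$ matrix $((H_\ell-\tilde H_\ell)q_i)_\ell$ has operator norm $o_P(1)$. This transfers Eq. (B2).

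Suppose this has been done for the queries before $q=q_m$. Put

$$d_\ell=\max_{i<m,\,k\le m}|\langle q_i,H_\ell q_k\rangle| .$$

By Eq. (B3) and the induction hypothesis, $\sum_\ell d_\ell^4=o_P(1)$.

The space $\mathcal E_\ell=\operatorname{span}\{q_i,H_\ell q_i:i<m\}$ is invariant under $H_\ell$. Its spanning vectors have Gram matrix $I+\mathcal O(d_\ell)$, so the projection of $q$ onto it has norm $\mathcal O(d_\ell)$. Given the past, the restrictions of the $H_\ell$ to $\mathcal E_\ell^\perp$ are independent Haar-conjugated involutions of bounded trace. On the event of vanishing probability that some $d_\ell$ is not small, we draw the GUE answer independently. Otherwise we treat its three components in turn.

(i) In both models, Hermiticity determines the components along $q_1,\dots,q_{m-1}$ from earlier answers. They agree up to $o_P(1)$ in Frobenius norm.

(ii) We have $\langle q,H_\ell q\rangle=\beta_\ell+\mathcal O(d_\ell^2)$, where $\beta_\ell$ is the expectation of $H_\ell$ in the normalized projection of $q$ onto $\mathcal E_\ell^\perp$. Conditionally, $(1+\beta_\ell)/2$ has a beta law with both parameters $D/2+\mathcal O(1)$. So $\sqrt D\beta_\ell$ tends to a standard normal, in law and in second moment. Quantile coupling gives independent $N(0,1/D)$ variables $\tilde\beta_\ell$ with $\sum_\ell(\beta_\ell-\tilde\beta_\ell)^2=o_P(1)$.

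(iii) Let $\Pi$ project onto $\{q_1,\dots,q_m\}^\perp$, and put $A_\ell=(\langle q_i,H_\ell q_k\rangle)_{i,k\le m}$. By (ii), $\sum_\ell\|A_\ell\|^4=o_P(1)$. Since $H_\ell^2=I$, the vectors $\Pi H_\ell q_i$, $i\le m$, have Gram matrix $I-A_\ell^2$. Hence

$$\Pi H_\ell q=\zeta_\ell+\mathcal O(\|A_\ell\|^2),$$

where $\zeta_\ell$ is its normalized component orthogonal to $\mathcal Y_\ell=\operatorname{span}\{\Pi H_\ell q_i:i<m\}$. Given the past and $\beta_\ell$, unitary invariance makes $\zeta_\ell$ uniform on the unit sphere of $(\mathcal E_\ell+\mathbb Cq)^\perp$.

Draw $\chi_\ell$ as the length of an independent Gaussian vector in that space, and draw an independent Gaussian vector $g_\ell\in\mathcal Y_\ell$, both with coordinate variance $1/D$. Then $\chi_\ell\zeta_\ell+g_\ell$ has exactly the required Gaussian law on the range of $\Pi$. Also, $\max_\ell|\chi_\ell-1|$ and $\max_\ell\|g_\ell\|$ are $o_P(1)$.

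The resulting error matrix is a sum of two kinds of terms. One has Frobenius norm $o_P(1)$. The others are the matrices $(\Pi H_\ell q_i)_\ell$, $i\le m$, multiplied on the right by diagonal matrices of norm $o_P(1)$. By Eq. (A4), its operator norm is $o_P(1)$. ∎

## C. Derivation of the equations

### 1. Finitely many blocks

Fix $\eta$ and $O_0$, and run gradient descent on $f_B$, with iterates $x^t=x^{\bar t}$. Put $\sigma_t=1$ and $\sigma_{\bar t}=-1$. Let $w^j_r$ be the vector entering block $r$ in sweep $j$. By Lemma 3, we may carry out the computation in $(\mathcal S,\mathcal P)$, where it reads

$$w^j_{r+\sigma_j}=\big(1+i\sigma_j\mathbf H(x^j_r)-\tfrac12\|x^j_r\|^2\big)w^j_r,\qquad w^t_1=\Omega,\qquad w^{\bar t}_B=\lambda w^t_{B+1}. \tag{C1}$$

Block $r$ of the gradient is

$$g^t_r=\mathbf h(\Gamma^t_r)_r-2\operatorname{Re}\langle w^{\bar t}_r,w^t_r\rangle\,x^t_r,\qquad \Gamma^t_r=i\big(|w^t_r\rangle\langle w^{\bar t}_r|-|w^{\bar t}_r\rangle\langle w^t_r|\big). \tag{C2}$$

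Put $n^k_r=i\,\mathsf a^\dagger(x^k_r)w^k_r$. We show by induction that there are real coefficients, with $m$ and $G$ polynomial in $\lambda$, such that

$$x^t_r=\sqrt{\alpha/B}\sum_{s<t}R_{ts}(r)\Gamma^s_r,\qquad w^j_r=m_j(r)\Omega+\sum_{k\le j}\sum_{r'}G_{jk}(r,r')\,n^k_{r'} . \tag{C3}$$

Here $G_{jj}(r,r')=0$ unless sweep $j$ passes $r'$ strictly before $r$.

Let $Q_{jk}(r)=\langle w^j_r,w^k_r\rangle$. Let $S_{jk}(r)=\int G_{jk}(r,r)\,d\nu$ for $k<j$, and set $S_{jj}=\sigma_j/2$. Define $N,C,\Sigma,M$ by Eq. (3). Then $\operatorname{Tr}\Gamma^t_r\Gamma^s_r=N_{ts}$ and $\langle x^j_r,x^k_r\rangle=C_{jk}/B$. Distinct blocks are orthogonal, so

$$Q(r)=\int\Big[m(r)m(r)^T+\frac1B\sum_{r'}G(r,r')\Sigma(r')G(r,r')^T\Big]d\nu . \tag{C4}$$

In particular, the overlaps stay real. The three terms of $i\mathbf H(x^j_r)w^j_r$ are

$$n^j_r,\qquad -\frac1B\sum_{k<j}S_{jk}C_{jk}w^k_r,\qquad \frac\alpha B\sum_sR_{js}\big(Q_{js}w^{\bar s}_r-Q_{j\bar s}w^s_r\big).$$

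The convention for $S_{jj}$ absorbs the term $-\frac12\|x^j_r\|^2$, and Eq. (C1) becomes

$$\sigma_j\big(w^j_{r+\sigma_j}-w^j_r\big)=n^j_r+\frac1B\sum_{k\le j}M_{jk}(r)\,w^k_r . \tag{C5}$$

We define $m$ and $G$ by this recursion, coefficient by coefficient. No linear independence is needed.

For $x$ supported in block $r$,

$$\big\langle w^{\bar t}_r,\,i(\mathsf a^\dagger(x)+\mathsf a(x))w^t_r\big\rangle=\sum_{k<\bar t}S_{\bar tk}Q_{tk}\langle x,x^k_r\rangle-\sum_{k<t}S_{tk}Q_{\bar tk}\langle x,x^k_r\rangle .$$

The last term of Eq. (C2) supplies the two diagonal terms missing from these sums. Hence $g^t_r=\sqrt{\alpha/B}\sum_sJ_{ts}\Gamma^s_r$, with $J$ as in Eq. (6). This proves Eq. (C3) and the update of $R$. It also gives $\|g^t\|^2=(\alpha/B)\sum_r(JNJ^T)_{tt}$.

### 2. The continuum limit

The continuous versions of Eqs. (C4) and (C5) are

$$\begin{gathered}
\partial_um=Mm,\qquad \partial_uG(u,v)=M(u)G(u,v)+\delta(u-v)I,\\
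Q^\lambda(u)=mm^T+\int_0^1G(u,v)\Sigma(v)G(u,v)^Tdv,\qquad S^\lambda(u)\pm\tfrac12I=G(u\pm0,u).
\end{gathered}\tag{C6}$$

At $u=0$, row $t$ of $(m,G)$ is $(1,0)$. At $u=1$, row $\bar t$ is $\lambda$ times row $t$.

We prove, one row at a time, that this system has a solution and that the discrete coefficients converge to it uniformly as $B\to\infty$. All entries will be continuous, except that $G_{jj}$ jumps at $u=v$. Suppose this is known before row $j$. It then holds for $R_{j\cdot}$ and for $C_{jk}$, $k\le j$.

Let $u_j\in\{0,1\}$ be the starting point of sweep $j$. Put $P(u,v)=\exp\int_v^uM_{jj}$, where $M_{jj}=-\sigma_jC_{jj}/2$ is already known. Then $G_{jj}(u,v)=\sigma_jP(u,v)$ for $v$ between $u_j$ and $u$, and it vanishes otherwise. For $k<j$,

$$G_{jk}(u,v)=P(u,u_j)G_{jk}(u_j,v)+\int_{u_j}^uP(u,u')\sum_{l<j}M_{jl}(u')G_{lk}(u',v)\,du',$$

and the same formula holds for $m_j$.

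Insert these formulas into the definitions of $Z=(Q_{jk},S_{jk})_{k<j}$. For $l<j$, both $M_{jl}$ and $\Sigma_{jl}$ are linear in $Z$. We obtain a linear Volterra equation

$$Z(u)=Z_0(u)+\int_{u_j}^u\mathcal K(u,v)Z(v)\,dv .$$

Its source and kernel are continuous and determined by the earlier rows, so it has a unique continuous solution.

The discrete recursion gives the same identity, with products in place of exponentials and Riemann sums in place of integrals. Its last sum runs over strictly earlier blocks. The discrete source and kernel converge uniformly by induction, and the discrete Grönwall inequality gives uniform convergence of $Z$. Convergence of $m_j$ and $G_{jk}$ follows. Finally, $Q_{jj}$ solves a scalar Volterra equation of the same type.

By Eq. (C5), the output $\langle w^t_{B+1},w^{\bar t}_B\rangle$ equals $Q_{t\bar t}(B)+\mathcal O(B^{-1/2})$. So the residual converges to $\varepsilon_t$, which closes the induction.

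It remains to derive Eq. (4). Let $F'=MF$ with $F(0)=I$. For each $v$ we can write

$$G(u,v)=F(u)\big(A\pm\tfrac12I\big)F(v)^{-1}\qquad(u\gtrless v).$$

The boundary conditions determine $G$ uniquely and are preserved by right multiplication, so $A$ does not depend on $v$. Thus $S^\lambda=FAF^{-1}$, which gives the first equation. When $Q^\lambda$ is differentiated, the jump of $G$ contributes

$$(S^\lambda+\tfrac12I)\Sigma(S^\lambda+\tfrac12I)^T-(S^\lambda-\tfrac12I)\Sigma(S^\lambda-\tfrac12I)^T=S^\lambda\Sigma+\Sigma(S^\lambda)^T .$$

This gives the second. The boundary conditions for $(m,G)$ imply Eq. (5).

### 3. Return to the circuit

The discrete $C_{ss}(r)$ are bounded uniformly in $B$ and $r$. By Lemma 3, with probability tending to one the first $t$ iterates for $f_B$ satisfy $\|x\|\le\Lambda$ and $|x|_4\le\Lambda B^{-1/4}$, with $\Lambda$ independent of $B$. Lemma 2 compares the two update maps at these points. Equation (A3) bounds the Lipschitz constant of the update map for $f$ on the ball of radius $2\Lambda$.

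Induction on $t$ now gives the following statement. For every $\epsilon>0$ there is a constant $c_{\epsilon,t}$ such that, for large $B$, the two trajectories, outputs and gradients differ by at most $c_{\epsilon,t}B^{-1/4}$ with probability at least $1-\epsilon-o(1)$. Letting $D\to\infty$ and then $B\to\infty$ proves Eq. (7) at fixed $\alpha$, $\eta$ and $O_0$.

## D. Arbitrary ratios and unitary designs

In the variable $z=x/\rho$, gradient descent reads

$$z\mapsto z-(p\,\phi(z)-q)\nabla\phi(z),\qquad p=\gamma/2,\quad q=\gamma O_0/(2\xi),$$

and $K/\alpha=\nabla\phi\cdot\nabla\phi$. Let $Y(p,q)$ be the value of either $\phi$ or $\nabla\phi\cdot\nabla\phi$ after $t$ steps. It is entire in $(p,q)$. By Eq. (A3) and induction on $t$, it is bounded in probability on each polydisc, uniformly in $L$ and $D$.

Keep the given sequence of $(D,O)$, but let $L$ vary. If $L/D\to\beta\in(0,\infty)$, Section C shows that $Y$ converges for real $q$ and $p>0$. Its limit is the value $Y_\beta$ given by Eqs. (3)–(6). By Montel's theorem and the identity theorem, $Y_\beta$ extends to an entire function, and the convergence is locally uniform in probability. The functions $Y_\beta$ inherit local bounds that are uniform in $\beta$.

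Let $T$ and $T_\beta$ be corresponding Taylor coefficients of $Y$ and $Y_\beta$. Cauchy's estimates control the tails of both series. So it suffices to prove that $T-T_{L/D}\to0$ in $L^2$ whenever $L,D\to\infty$.

Expanding the iteration expresses $T$ as a fixed linear combination of products of contractions of the tensors $\nabla^k\phi(0)$ along trees. Each power of $p$ adds two tensors and one summed index. Each power of $q$ adds one tensor and one summed index. All terms therefore have the same number $a$ of tensors and $b$ of summed indices.

In particular, $|T|\le c\sup_{\|z\|\le1}|\phi|^a$. By Eq. (A3), $\mathbb ET\to T_\beta$ and $\mathbb ET^2\to T_\beta^2$ when $L/D\to\beta$.

Let $\mathcal T$ be the same expression formed from $f$. Then $T=\rho^{2b}\xi^{-a}\mathcal T$. The prefactor is $\alpha^{-a/2}$ for $\alpha\le1$, and $\alpha^{-b}$ for $\alpha\ge1$.

The expectation of a summand of $\mathcal T$ depends on its layer indices only through their order and coincidences, and it does not depend on $L$. A pattern with $k$ distinct indices occurs $\binom Lk$ times. Hence, for every $L$,

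$$\mathbb E\mathcal T=\sum_{k=0}^bc_k(D)\,(L/D)^k .$$

We interpolate this polynomial at two sets of points.

- Taking $L=D,2D,\dots,(b+1)D$ shows that each $c_k(D)$ has a limit $c_k$. Then $T_\alpha=\rho^{2b}\xi^{-a}\sum_kc_k\alpha^k$ for all $\alpha>0$.
- Each derivative of $f$ at $0$, including $f(0)$, has the form $\langle\psi,A\psi\rangle$, where $A$ is bounded, traceless and independent of $\psi$. Its moment norms are $\mathcal O(D^{-1/2})$ by Eq. (A1). Taking $L=1,\dots,b+1$ therefore gives $c_k(D)=\mathcal O(D^{k-a/2})$.

For $k<a/2$, it follows that $c_k=0$ and $c_k(D)\alpha^{k-a/2}=\mathcal O(L^{k-a/2})\to0$. In every other term, and in all terms when $\alpha\ge1$, the normalized power of $\alpha$ is at most one. Thus $T_\alpha$ is bounded and $\mathbb ET-T_\alpha\to0$.

The same argument applies to $T^2$, with $2a$ tensors and $2b$ indices, and gives $\mathbb ET^2-T_\alpha^2\to0$. Hence $\mathbb E(T-T_\alpha)^2\to0$. This proves Theorem 1 for Haar layers.

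For designs, write $f(z)$ as a composition of conjugations by the $W_\ell$ and of maps with diamond norm at most $e^{2|z_\ell|}$. Consider a product of at most $2L$ values of $f$ at points of norm at most $\Lambda$. Replacing the layers one at a time changes its expectation by at most

$$(L+1)D^{-L^2}\big(\|O\|e^{2\Lambda\sqrt L}\big)^{2L}\le D^{-2L}$$

for large $L$. Since $|f(z)|^2=f(z)f(\bar z)$ and $\xi^{-2}\le D$, Eq. (A3) persists. By Cauchy's formula, $\mathbb ET$ and $\mathbb ET^2$ change by $\mathcal O(L^{2b}D^{a-2L})=o(1)$. So the local bounds on $Y$ and the convergence of its coefficients both carry over. ∎

## E. The first step and the decay rate

Averaging Eq. (4) over $\nu$ gives

$$\partial_uQ_{jk}=\sum_l(C_{kl}-C_{jl})(S_{jl}Q_{lk}-S_{kl}Q_{lj})+\alpha\sum_s(R_{js}-R_{ks})(Q_{js}Q_{\bar sk}-Q_{j\bar s}Q_{sk}). \tag{E1}$$

Thus $Q_{tt}$, $Q_{t\bar t}$ and $Q_{\bar t\bar t}$ do not depend on $u$. Equation (4) also gives $S^\lambda_{\bar tt}=\lambda\exp(-\int_u^1C_{tt})$, so $S_{\bar tt}=0$.

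At step zero, $(Q^\lambda_{00},Q^\lambda_{\bar00},Q^\lambda_{\bar0\bar0})=(1,\lambda,\lambda^2)$. With $\omega=\gamma O_0/2$, we get $R_{10}=\omega/\alpha$ and $C_{11}=2\omega^2/\alpha$. Substitution in Eq. (4) verifies

$$Q^\lambda_{10}=e^{-C_{11}u/2}(\cos\omega u+\lambda\sin\omega u),\qquad Q^\lambda_{1\bar0}=\lambda Q^\lambda_{10},\qquad Q^\lambda_{11}=(Q^\lambda_{10})^2+1-e^{-C_{11}u}.$$

Integrating $\lambda Q^\lambda_{11}(1)$ proves Eq. (8). Call its right side $f_1$. Then

$$J_{11}=1,\quad J_{10}=-\frac{2\omega f_1}{\alpha},\quad N_{10}=2+\mathcal O(\omega),\quad N_{11}=2\Big(\int\lambda^2Q^\lambda_{11}(1)\,d\nu-f_1^2\Big).$$

Consequently,

$$f_1=2\omega+\nu_3\omega^2-\Big(\frac43+\frac4\alpha\Big)\omega^3+\cdots,\qquad \frac{K_1}{2\alpha}=1+2\nu_3\omega+\Big(\nu_4-5-\frac8\alpha\Big)\omega^2+\cdots. \tag{E2}$$

*Proof of Theorem 2.* By Eq. (A3) and Markov's inequality, with probability tending to one the first four derivatives of $\phi$ are bounded by a fixed constant on the unit ball. Theorem 1 gives $\phi(0)=o_P(1)$ and $\|\nabla\phi(0)\|^2=2+o_P(1)$. Put $e(t)=\varepsilon(t)/\xi$. While the iterates $z^t$ stay in the unit ball,

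$$e(t+1)=\big[1-\eta K(t)+\mathcal O(|e(t)|)\big]e(t),\qquad \eta K(t)=\gamma+\mathcal O(\|z^t\|)+o_P(1),$$

where the last error does not depend on $t$.

Fix $\vartheta\in(|1-\gamma|,1)$. If $c_\gamma$ is small, induction gives $|e(t+1)|\le\vartheta|e(t)|$ and $\|z^t\|=\mathcal O(|e(0)|)$ for all $t$. So $e(t)$, $z^t$ and $K(t)/\alpha$ converge geometrically, with constants independent of $L$ and $D$.

Taking limits at any fixed ratio $L/D$ shows that $\varepsilon_t/\xi$ and $K_t/\alpha$ obey the same bounds. Together with Theorem 1, this proves uniformity in time and identifies the limiting rate.

It remains to prove Eq. (9). Let $g=\nabla\phi(0)$ and $\mathcal H=\nabla^2\phi(0)$. By Section D, the Taylor coefficients of $\phi(qg)$ and $\|\nabla\phi(qg)\|^2$ are those of $f_1/\xi$ and $K_1/\alpha$ at $\omega=\xi q$, up to $o_P(1)$. The coefficient of $q^2$ in the second function is $\|\mathcal Hg\|^2+\nabla^3\phi(0)[g,g,g]$. Equation (E2) therefore yields

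$$g\cdot\mathcal Hg=2\xi\nu_3+o_P(1),\qquad \|\mathcal Hg\|^2=2\xi^2(\nu_4-1+4/\alpha)+o_P(1).$$

The step coefficients $\tau_t=-\gamma e(t)/2$ equal $\tau_0(1-\gamma)^t+\mathcal O(t\vartheta^te(0)^2)$. Put $\tau=\sum_t\tau_t$ and $\beta=(1-\gamma)/(2-\gamma)$. Then $\sum_{s<t}\tau_s\tau_t=\beta\tau^2+\mathcal O(|e(0)|^3)$, so

$$z^\infty=\tau g+\beta\tau^2\mathcal Hg+\mathcal O(|e(0)|^3).$$

Up to errors $\mathcal O(|O_0/\xi|^3)+o_P(1)$, Taylor expansion gives

$$\frac{O_0}{\xi}=2\tau+(1+2\beta)\xi\nu_3\tau^2,$$

$$\frac{K(\infty)}{2\alpha}=1+2\xi\nu_3\tau+\xi^2\tau^2\Big[\nu_4-5-\frac8\alpha+2\beta\Big(\nu_4-1+\frac4\alpha\Big)\Big].$$

Eliminating $\tau$ and passing to the limit at fixed $\alpha$ proves Eq. (9). ∎

## F. The limit of small $L/D$

By Theorem 1, Corollary 3 follows by letting $\xi=\sqrt\alpha\to0$ in Eqs. (3)–(6). Assume inductively that $\xi R\to\hat R$ uniformly in $u$ through row $t$, and that the formulas below hold at earlier times. Then $C$ converges through row $t$ to the constant matrix of Eq. (10). Put

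$$\Delta=C_{tt}+C_{ss}-2C_{ts},\qquad \pi_s=e^{-(1-u)C_{ss}} .$$

The linear equations for rows $t$ and $\bar t$ have bounded coefficients, so their solutions stay bounded. We already know that $S^\lambda_{\bar ss}\to\lambda\pi_s$ and $M_{\bar ss}=0$. The other off-diagonal entries of $S^\lambda$ solve linear equations with sources and boundary values $\mathcal O(\xi)$. They are therefore $\mathcal O(\xi)$, and so are all off-diagonal entries of $M$.

At order one, Eqs. (4), (5) and (E1) give, for either order of $t$ and $s$,

$$Q^\lambda_{ts}\to e^{-u\Delta/2},\qquad Q^\lambda_{t\bar s}\to\lambda\pi_se^{-u\Delta/2},\qquad Q_{\bar t\bar s}\to e^{-(2-u)\Delta/2}.$$

In particular, $Q_{t\bar s}\to0$ and $N\to2\Phi$.

Let $Z=\int\lambda Q^\lambda_{tt}\,d\nu$. Up to $o(\xi)$, the equations for $s<t$ are

$$\begin{gathered}
S_{t\bar s}'=-\tfrac\Delta2S_{t\bar s}-\xi\hat R_{ts}Q_{ts},\qquad S_{\bar ts}'=\tfrac\Delta2S_{\bar ts}-\xi\hat R_{ts}Q_{\bar t\bar s},\\
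(S^\lambda_{ts})'=\tfrac12(C_{ss}-C_{tt})S^\lambda_{ts}+\lambda\pi_sM_{t\bar s},\\
Z'=-C_{tt}Z+2\sum_{s<t}e^{-u\Delta/2}\Big(\pi_sM_{t\bar s}+C_{ts}\int\lambda S^\lambda_{ts}\,d\nu\Big).
\end{gathered}$$

With the boundary values (5), their solutions to the same accuracy are

$$\begin{aligned}
S_{t\bar s}&=-\xi\hat R_{ts}\,ue^{-u\Delta/2},& S^\lambda_{ts}&=\xi\hat R_{ts}\,\lambda u\pi_se^{-u\Delta/2},\\
S_{\bar ts}&=\xi\hat R_{ts}(2-u)e^{-(2-u)\Delta/2},& Z&=2\xi u\sum_{s<t}\hat R_{ts}\pi_se^{-u\Delta}.
\end{aligned}$$

Hence $Q_{t\bar t}=Z(1)=\xi E_t+o(\xi)$, and

$$S_{\bar ts}Q_{ts}-S_{t\bar s}Q_{\bar t\bar s}=2\xi\hat R_{ts}\Phi_{ts}+o(\xi).$$

The dependence on $u$ has cancelled. Substituting in Eq. (6), $J_{ts}$ converges to the bracket in Eq. (10). This gives the next row of $\hat R$ and closes the induction. ∎

## G. Supervised learning

The $d$ inputs become a Haar orthonormal frame $\psi_0,\dots,\psi_{d-1}$, independent of the $H_\ell$. Section A applies to each output separately. By Eq. (A1), $\langle\psi_i,\varphi(O)\psi_{i'}\rangle\to\delta_{ii'}\int\varphi\,d\nu$. So Lemma 3 holds with the summand $\mathbb C$ of $\mathcal S_{n+1}$ replaced by $\mathbb C^d$.

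In Section C, $m_j$ takes values in $\mathbb R^d$, and $m_t(0)$ is the basis vector of input $t\bmod d$. The computation of a sweep and its gradient uses only the form (C3) of the angles, which summed updates preserve. This gives the stated update of $R$. The stated boundary values follow because $R=0$ during the first step, and because pairs $t$ and $t-d$ start from the same vector.

Section D applies with one variable $q$ for each target, and with $Y$ any output or any inner product of two gradients. ∎
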